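# A Short Proof of Graph Selection Consistency for Minipatch Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MPGraph estimator of Yao, Wang and Allen learns a Gaussian graphical model by letting thresholded graphical Lasso fits on small random submatrices of the data vote on each edge. We give a short proof of its graph selection consistency that assumes no error bound for the graphical Lasso. The proof consists of one matrix identity, a chi-square tail bound and Markov's inequality. The original theorem cannot be proved as printed, for three reasons: i) its error bound and its claim of consistency in the number of minipatches are false; ii) consistency in the sample size requires the minipatch dimension to grow; iii) its condition on the sampled minipatches must also control certain diagonal entries. We give counterexamples and prove the corrected theorem with the original rates for the penalty, the threshold and the minimum edge strength. In the original sampling regime, our error bound is optimal up to the constant in its exponent.

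**Index Terms:** Gaussian graphical models, graph selection consistency, thresholded graphical Lasso, minipatch ensembles.

## I. Introduction

Gaussian graphical models record conditional independence in the zeros of a precision matrix, and finding these zeros is expensive when there are many nodes. MPGraph [1] lowers the cost by working on minipatches, which are random subsets of both the observations and the nodes. Its analysis faces two obstacles. Nodes outside a minipatch act as latent variables and bias the fit. Also, different minipatches share observations, so their votes are dependent. Our goal is to handle both with as little machinery as possible.

Formally, let $\mathbf X\in\mathbb R^{N\times M}$ have independent $\mathcal N(0,\Sigma^*)$ rows, let $\Theta^*=(\Sigma^*)^{-1}$, and let $E^*=\{\{i,j\}:i\ne j,\ \Theta^*_{ij}\ne0\}$. MPGraph estimates $E^*$ by a set $\hat E$ computed from $K$ minipatches of size $n\times m$. Let $R$ be the least number of minipatches containing any given pair of nodes. Theorem 1 of [1] asserts that

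$$
\mathbb P(\hat E\ne E^*)\le 2m^2\exp\Big\{-\frac{b_0R}{q+L/3}\Big\},\tag{1}
$$

and that this tends to zero as $N\to\infty$ with $n$ proportional to $N$, or as $K\to\infty$. Here $q$, written $m^\nu$ in [1], bounds the failure probability of one minipatch. The constant $b_0$ is a voting margin defined below, and $L\le1$ bounds the deviation of a vote from $1-q$ on edges and from $q$ on non-edges.

### A. Related Works

The only earlier argument we know is the one in [1]. It transfers eigenvalue bounds to each minipatch and then invokes the latent variable theorem of Wang and Allen [2, Theorem 3]. That theorem adapts the analysis of Rothman et al. [3], which expands the log-determinant with an integral remainder and confines the minimizer to a ball. This gives the rate $\sqrt{(m+s)\log m/n}$ for $s$ edges, so [2] needs a further proposition to remove the term $m$. Finally, [1] applies Bernstein's inequality to the votes, treating them as independent.

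Other treatments of the graphical Lasso include [4], [5], [6]. The closest to ours is that of Loh and Wainwright [4], from which we take the idea of pairing the stationarity condition with the estimation error. They combine it with local restricted strong convexity, for which we substitute an exact identity. The term $m$ is usually removed by changing the estimator to a correlation-based one [3], [6]. We keep the estimator and change the matrix to which it is compared. This uses the decoupling of isolated nodes, which is familiar from screening rules [7], [8].

Applying Markov's inequality to selection frequencies comes from stability selection [9], [10]. Our secondary exponential bound is a standard argument for incomplete U-statistics [11], [12], used for subsample voting by Qian et al. [13]. Our lower bound uses standard testing arguments, as applied to graph selection in [14].

**Contributions:** We prove a corrected form of the theorem of [1], including the single-minipatch result that [1] imports. The consistency proof needs no Taylor expansion, no localization and no concentration inequality for the votes. We also show by counterexamples why the statement has to be corrected.

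## II. Consistency of Minipatch Graph Learning

### A. Review: The MPGraph Estimator

For $k=1,\dots,K$, draw $n$ rows $I_k$ and $m\ge2$ nodes $F_k$ uniformly without replacement, independently of everything else. Put $\hat\Sigma^{(k)}=n^{-1}\mathbf X_{I_k,F_k}^\top\mathbf X_{I_k,F_k}$ and

$$
\hat\Theta^{(k)}=\operatorname*{arg\,min}_{\Theta\succ0}\Big\{\operatorname{tr}(\hat\Sigma^{(k)}\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|\Big\}.
$$

The minimizer exists and is unique when $\lambda>0$ and $\hat\Sigma^{(k)}$ has positive diagonal [15, Lemma 3]. Dropping the superscript, it is characterized by the stationarity condition

$$
\hat\Theta^{-1}=\hat\Sigma+\lambda Z,\qquad Z_{ii}=0,\qquad |Z_{ij}|\le1\ \text{ and }\ Z_{ij}\hat\Theta_{ij}=|\hat\Theta_{ij}|\ \text{ for } i\ne j.\tag{2}
$$

Minipatch $k$ votes for a pair $\{i,j\}\subset F_k$ if $|\hat\Theta^{(k)}_{ij}|>\tau$. Let $R_{ij}$ count the minipatches containing this pair. The pair enters $\hat E$ if at least a fraction $\pi_{\rm thr}\in(0,1)$ of them vote for it.

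Since (1) depends on the node sets, all probabilities are conditional on $F_1,\dots,F_K$. As in [1], every pair is assumed to be sampled, so $R=\min_{i<j}R_{ij}\ge1$.

### B. Theoretical Analysis

Write $A_F$ for the principal submatrix of $A$ on $F$, and $\varphi_{\min},\varphi_{\max}$ for extreme eigenvalues. A node of $F$ is *isolated in $F$* if it has no $E^*$-neighbor in $F$. Let $s$ be the largest number of edges inside any $F_k$. We take $E^*\ne\emptyset$, so $s\ge1$; the empty graph is covered by a remark after the proof.

**Assumption 1.** The rows of $\mathbf X$ are i.i.d. $\mathcal N(0,\Sigma^*)$.

**Assumption 2.** $\varphi_{\min}(\Sigma^*)\ge\underline\kappa>0$.

**Assumption 3.** $\varphi_{\max}(\Sigma^*)\le\overline\kappa$.

**Assumption 4.** $\theta_{\min}:=\min_{\{i,j\}\in E^*}|\Theta^*_{ij}|>c_1\sqrt{s\log m/n}$.

**Assumption 5.** For each $k$, the entries of $\Sigma^*_{F_k}-(\Theta^*_{F_k})^{-1}$ are at most $c_2\sqrt{\log m/n}$ in absolute value, except possibly the diagonal entries at nodes isolated in $F_k$.

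Assumptions 1–4 are those of [1]. By the Schur complement formula, so is the matrix in Assumption 5. However, [1] defines its norm over off-diagonal entries only, whereas the assumption of [2] on which it relies bounds the largest entry. Our version lies between the two. Proposition 1(iii) shows that the off-diagonal entries alone do not suffice.

We use the tuning rates of [1]. As in [2, Theorem 3], the edge strength must exceed twice the threshold. With explicit constants, we require

$$
\lambda=\omega\sqrt{\frac{\log m}{n}},\quad \tau=\omega'\sqrt{\frac{s\log m}{n}},\qquad
\omega\ge\max\{2c_2,12\overline\kappa\},\quad \frac{32\,\omega}{\underline\kappa^2}\le\omega'\le\frac{c_1}{2}.\tag{3}
$$

Finally, set

$$
q=2\exp\Big(-\frac{n\lambda^2}{64\overline\kappa^2}\Big)=2m^{-\omega^2/(64\overline\kappa^2)},\qquad
\delta=\min\{\pi_{\rm thr},1-\pi_{\rm thr}\},\qquad b_0=\frac{(\delta-q)^2}{2}.
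$$

Thus $q$ has the form $b_1\exp(-b_2n\lambda^2)$ used in [1], and for $q<\delta$ our $b_0$ is the same as theirs.

**Theorem 1.** *Suppose that Assumptions 1–5 and (3) hold.*

*(a) For all $N\ge n$ and all $K$,*

$$
\mathbb P(\hat E\ne E^*)\le\frac q\delta\,\min\Big\{\frac KR,\binom M2\Big\}.
$$

*In particular, if $m\to\infty$ as $N\to\infty$, then $\mathbb P(\hat E=E^*)\to1$ for fixed $K$. The convergence is uniform in $K$ if $M\le m^a$ for a constant $a<\omega^2/(128\overline\kappa^2)$.*

*(b) If $q<\delta$, then also*

$$
\mathbb P(\hat E\ne E^*)\le\binom M2\exp(-4b_0R_*),\qquad \frac1{R_*}=\frac1R+\frac1{\lfloor N/n\rfloor}.
$$

Part (a) is the consistency theorem. Part (b) is not needed for it, and is included as a valid replacement for the exponential form of (1). It accounts for all $\binom M2$ pairs, and for the fact that the data contain only $\lfloor N/n\rfloor$ disjoint sets of $n$ rows. Both parts are proved in Supplement A.

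### C. Necessity of the Corrections

The following proposition is proved in Supplement B and plays no role in the proof of Theorem 1.

**Proposition 1.**

*(i) For every model with an edge, $\mathbb P(\hat E\ne E^*)$ is bounded below by a positive number that depends on neither $K$ nor the node sets. Hence (1) fails for large $R$ whenever $b_0>0$, and $K\to\infty$ alone does not give consistency.*

*(ii) Let $M\ge4$ and $2c_1\sqrt{\log m/n}\le1/2$, and put $D=6c_1^2(N/n)\log m$. For any estimator of $E^*$, there is a one-edge model satisfying Assumptions 1–5 on all node sets, with $\underline\kappa=2/3$, $\overline\kappa=2$ and $c_2=0$, on which the error probability is at least*

$$
\max\Big\{\frac14e^{-D},\ 1-\frac{D+\log2}{\log\lfloor M/2\rfloor}\Big\}.
$$

*(iii) If Assumption 5 is imposed only off the diagonal, there are models and node sets satisfying all the hypotheses, with $K$ fixed and $m\to\infty$, for which $\mathbb P(\hat E\ne E^*)\to1$.*

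Suppose that $n$ is proportional to $N$, as in [1], so that $D\asymp\log m$. By (ii), consistency under these assumptions requires that $m\to\infty$ and that $M$ be at most polynomial in $m$. Moreover, no error bound can decay faster than a power of $1/m$. Theorem 1(a) meets these limits up to the constants in the exponents.

Theorem 1(a) also recovers (1) itself when $R$ is not too large. By the proof of (i), a vote on a true edge is zero with positive probability, so $L\ge1-q$. For $q<\delta$, the right side of (1) is therefore at least $2m^2e^{-3b_0R}\ge2m^2e^{-3R/8}$. If $K/R\le\delta m^2$, part (a) bounds the error by $m^2q$, and this implies (1) for all $R\le\omega^2\log m/(24\overline\kappa^2)$. Conversely, for large $m$, (ii) contradicts (1) once $R$ exceeds a larger constant multiple of $\log m$.

## III. Discussion

MPGraph is consistent because an accurate sample covariance forces a minipatch to vote correctly on every pair, while a wrong decision requires a fixed fraction of the relevant minipatches to fail. Independence between minipatches is never needed.

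Two questions lie outside our result. First, like the theorem of [1], it concerns a prescribed threshold $\tau$ and not the data-driven choice made in their implementation. Second, we impose Assumption 5 only on the node sets actually drawn, and Proposition 1(iii) concerns that setting. One could instead read [1] as imposing the off-diagonal condition on all $\binom Mm$ node sets. Parts (i) and (ii) refute the printed theorem under that reading too, but we have not determined whether the diagonal condition could then be dropped from Theorem 1.

---

# Supplementary Materials

## A. Theoretical Analysis

Throughout this section, Assumptions 1–5 and (3) hold. They give

$$
\frac{64\lambda\sqrt s}{\underline\kappa^2}\le2\tau<\theta_{\min}\le\varphi_{\max}(\Theta^*)\le\frac1{\underline\kappa},
\qquad\text{so}\qquad \lambda\le\lambda\sqrt s<\frac{\underline\kappa}{64}.\tag{4}
$$

Call minipatch $k$ *good* if every entry of $\hat\Sigma^{(k)}-\Sigma^*_{F_k}$ is at most $\lambda/2$ in absolute value, and *bad* otherwise.

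**Lemma 1.** *A good minipatch votes for exactly the edges of $E^*$ that it contains.*

**Proof of Lemma 1:** Drop the index $k$. Let $\Omega$ be $\Theta^*_F$ with the diagonal entry at each isolated node $i$ replaced by $1/\hat\Sigma_{ii}$. Each such node forms a $1\times1$ block, and $\hat\Sigma_{ii}\ge\underline\kappa-\lambda/2\ge\underline\kappa/2$. Hence $0\prec\Omega\preceq\beta I$ with $\beta=2/\underline\kappa$.

The matrix $W=\Omega^{-1}-\hat\Sigma$ vanishes at the diagonal entries of isolated nodes. At all other entries $\Omega^{-1}$ agrees with $(\Theta_F^*)^{-1}$, so Assumption 5 and goodness give $|W_{ij}|\le\lambda/2+\lambda/2=\lambda$.

Let $\Delta=\hat\Theta-\Omega$, and let $x$ be its Frobenius norm. By (2),

$$
\Omega^{-1}\Delta\,\hat\Theta^{-1}=\Omega^{-1}-\hat\Theta^{-1}=W-\lambda Z.
$$

Multiply by $\Delta$ and take traces:

$$
\frac{x^2}{\beta(\beta+x)}\le\operatorname{tr}\big(\Delta\Omega^{-1}\Delta\,\hat\Theta^{-1}\big)=\sum_{i,j}\Delta_{ij}(W_{ij}-\lambda Z_{ij}).\tag{5}
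$$

The inequality applies $\operatorname{tr}(AB)\ge\varphi_{\min}(B)\operatorname{tr}A$, valid for $A,B\succeq0$, twice: first using $\hat\Theta\preceq(\beta+x)I$, then using $\Omega\preceq\beta I$.

Consider the terms on the right of (5).

- At a non-edge, $\Delta_{ij}=\hat\Theta_{ij}$, so the term equals $\Delta_{ij}W_{ij}-\lambda|\Delta_{ij}|\le0$.
- At the diagonal entry of an isolated node, the term is zero.
- At most $4s$ terms remain: $2s$ from the edges and $2s$ from the diagonal entries at their endpoints. Each is at most $2\lambda|\Delta_{ij}|$.

By Cauchy–Schwarz, the sum is at most $4\lambda\sqrt s\,x$. Thus $x\le4\beta\lambda\sqrt s\,(\beta+x)$. Since $4\beta\lambda\sqrt s\le1/2$ by (4),

$$
x\le8\beta^2\lambda\sqrt s=\frac{32\lambda\sqrt s}{\underline\kappa^2}\le\tau.
$$

Hence $|\hat\Theta_{ij}-\Theta^*_{ij}|\le\tau$ for all $i\ne j$. As $\theta_{\min}>2\tau$, we have $|\hat\Theta_{ij}|>\tau$ exactly on the edges. ∎

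**Lemma 2.** *Each minipatch is bad with probability at most $q$.*

**Proof of Lemma 2:** The rows of a minipatch are i.i.d. Gaussian, because $I_k$ is independent of $\mathbf X$. For a row $X$ and nodes $i\le j$ in $F_k$, write

$$
X_iX_j=\Big(\frac{X_i+X_j}2\Big)^2-\Big(\frac{X_i-X_j}2\Big)^2.
$$

The two variables being squared have variances summing to $(\Sigma^*_{ii}+\Sigma^*_{jj})/2\le\overline\kappa$. Over all $i\le j$, there are $m^2$ nonzero variables of this kind. The minipatch is therefore good if each of their empirical second moments has relative error at most $t=\lambda/(2\overline\kappa)$.

For $0<t<1$ we have $\mathbb P(|\chi^2_n/n-1|>t)\le2e^{-nt^2/8}$ [16, Example 2.11], and $t<1$ by (4). A union bound gives failure probability at most $2m^2\exp\{-n\lambda^2/(32\overline\kappa^2)\}$. This is at most $q$ because $n\lambda^2\ge128\overline\kappa^2\log m$. ∎

**Proof of Theorem 1(a):** Let $B_k$ indicate that minipatch $k$ is bad. Let $V_{ij}$ be the average of $B_k$ over the $R_{ij}$ minipatches containing $\{i,j\}$. By Lemma 1, this pair can be misclassified only if $V_{ij}\ge\delta$. Moreover,

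$$
\max_{i<j}V_{ij}\le\min\Big\{\frac1R\sum_{k=1}^KB_k,\ \sum_{i<j}V_{ij}\Big\}.
$$

By Lemma 2, the two quantities on the right have expectations at most $Kq/R$ and $\binom M2q$. Markov's inequality gives the bound, and the limits follow from $q=2m^{-\omega^2/(64\overline\kappa^2)}$. ∎

**Proof of Theorem 1(b):** We use two bounds of Hoeffding [11, Sections 3 and 5]. An average $A$ of $r$ independent $[0,1]$-valued variables satisfies $\mathbb Ee^{t(A-\mathbb EA)}\le e^{t^2/(8r)}$. The same holds with $r=\lfloor N/n\rfloor$ when $A$ is a U-statistic of order $n$, with a $[0,1]$-valued kernel, in $N$ i.i.d. variables.

Given $\mathbf X$, the $B_k$ are independent. The conditional mean $U=\mathbb E[V_{ij}\mid\mathbf X]$ averages a fixed symmetric $[0,1]$-valued function over all sets of $n$ rows, so it is such a U-statistic. Also $\mathbb EU\le q$. Applying the first bound conditionally and then the second gives, for $t>0$,

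$$
\mathbb Ee^{t(V_{ij}-q)}\le e^{t^2/(8R)}\,\mathbb Ee^{t(U-q)}\le e^{t^2/(8R_*)}.
$$

Markov's inequality with $t=4R_*(\delta-q)$ yields $\mathbb P(V_{ij}\ge\delta)\le e^{-4b_0R_*}$. Now sum over pairs. ∎

*Remark.* If $E^*=\emptyset$, then $s=\tau=0$. The same proofs apply with the condition $\lambda\le\underline\kappa$ in place of (4), and (5) gives $x=0$.

## B. Counterexamples and Lower Bounds

**Proof of Proposition 1(i):** With positive probability, every entry of $\mathbf X$ is nonzero and at most $\sqrt\lambda$ in absolute value. This event does not involve the minipatches. On it, $|\hat\Sigma^{(k)}_{ij}|\le\lambda$ for all $i,j,k$, so the diagonal matrix with entries $1/\hat\Sigma^{(k)}_{ii}$ satisfies (2). No pair receives a vote, and $\hat E=\emptyset\ne E^*$. In contrast, $R\to\infty$ almost surely as $K\to\infty$, and the right side of (1) then tends to zero. ∎

**Proof of Proposition 1(ii):** Put $\theta=2c_1\sqrt{\log m/n}\le1/2$ and $J=\lfloor M/2\rfloor$. For $a=1,\dots,J$, let $\Theta_a$ be the identity matrix with $\theta$ placed in positions $(2a-1,2a)$ and $(2a,2a-1)$.

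The eigenvalues of $\Theta_a^{-1}$ lie in $[2/3,2]$, and Assumption 4 holds with $s=1$. The matrix in Assumption 5 vanishes unless the node set contains exactly one endpoint of the edge. In that case its only nonzero entry is the diagonal entry at that endpoint, which is isolated. So all the assumptions hold.

The $\Theta_a$ have equal determinants. For $a\ne b$, the Kullback–Leibler divergence between the corresponding laws of $\mathbf X$ is therefore

$$
\frac N2\big(\operatorname{tr}(\Theta_b\Theta_a^{-1})-M\big)=\frac{N\theta^2}{1-\theta^2}\le D.
$$

Any test, possibly randomized, among $J\ge2$ laws with pairwise divergences at most $D$ has maximal error probability at least $e^{-D}/4$ [17, Theorem 2.2]. By Fano's inequality [16, Section 15.3], this probability is also at least $1-(D+\log2)/\log J$. Since the $J$ graphs are distinct, an estimator of $E^*$ yields such a test. ∎

**Proof of Proposition 1(iii):** Let $M=m+1\ge7$, and let $m\to\infty$ with $\log m/n\to0$. For independent standard normal variables $\xi_1,\dots,\xi_M$, set

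$$
X_1=\xi_1+\xi_2,\qquad X_2=\xi_2+\xi_4,\qquad X_3=\xi_2+\xi_3,\qquad X_i=\xi_i\quad(i\ge4).
$$

The extreme eigenvalues of $\Sigma^*$ do not depend on $M$, and

$$
x^\top\Theta^*x=(x_1-x_2+x_4)^2+(x_2-x_4)^2+(x_3-x_2+x_4)^2+\sum_{i\ge4}x_i^2.
$$

Thus $\{1,3\}\notin E^*$. There are five edges and $\theta_{\min}=1$, so Assumption 4 eventually holds.

Fix $K$ with $(K-3)/K\ge\pi_{\rm thr}$. Let $F_1,F_2,F_3$ omit nodes $5,6,7$ respectively, so that every pair is sampled. Let every other $F_k$ omit node $4$.

The matrix $(\Theta^*_{F_k})^{-1}$ is the covariance of $X_{F_k}$ given the omitted variable. It equals $\Sigma^*_{F_k}$ for $k\le3$, and differs from it only in entry $(2,2)$ for $k>3$. So the off-diagonal version of Assumption 5 holds with $c_2=0$.

For $k>3$, however, the minipatch is a sample from a fully observed model on $m$ nodes with precision matrix

$$
(I_3+\mathbf 1\mathbf 1^\top)^{-1}\oplus I_{m-3}=\big(I_3-\tfrac14\mathbf 1\mathbf 1^\top\big)\oplus I_{m-3}.
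$$

This model has three edges of strength $1/4$, one of which is $\{1,3\}$. It inherits the eigenvalue bounds and has no unsampled nodes. Lemmas 1 and 2 use $s$ only as an upper bound on the number of edges, so they apply to this model once $\log m/n$ is small enough. With probability at least $1-Kq\to1$, all $K-3$ of these minipatches vote for $\{1,3\}$, and this false edge enters $\hat E$. ∎
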